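# ENDOGENOUS PROBABILITIES AND UNIQUENESS IN STRATEGIC INVESTMENT EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Smeers showed that a complete risk market makes risk averse investors act as risk neutral players who share one endogenous probability density. We ask when this determines their investments uniquely if the investors interact strategically. Our main finding is that it does so in Cournot oligopoly with coherent risk measures, constant unit costs, no capacity limits, and smooth, strictly concave revenue. No restriction is placed on the degree of risk aversion or on the dependence between costs and demand. The reason is that industry profit obeys a weak axiom of revealed preference. We then prove converses for classes of smooth, strictly convex games that are closed under rescaling and the addition of linear costs, and in which not investing costs nothing. With entropic risk measures, uniqueness is guaranteed only if investors do not interact. With any nonlinear coherent risk measure, it requires marginal externalities to be a riskless multiple of industry rent. Among analytic, anonymous aggregative games with externalities and at least three players, this leaves only Cournot competition and classes generated by a single game. Finally, for two or more Cournot firms, a risk market guarantees unique investments exactly when it is complete. It guarantees a unique total output exactly when it is complete or has no risky security at all.

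**Key words.** risky design game, risk trading, coherent risk measure, Cournot oligopoly, uniqueness of equilibrium, weak axiom of revealed preference, incomplete market

**AMS subject classifications.** 91A10, 91B30, 91B54, 90C33

**1. Introduction.** We consider $N$ agents whose investments affect one another's uncertain costs and who can hedge in a market for risk. In the model of Ralph and Smeers [19], agent $i$ picks a design $x_i\in X_i\subset\mathbb R^n$ and incurs a net cost $\Xi_i(x_i,x_{-i})$ in a space $\mathcal Z$ of random outcomes. It values cost by a convex risk measure $r_i$, and it can buy any payoff $W_i$ in a closed subspace $\mathcal W\subset\mathcal Z$ at the price $P^r[W_i]$. Its problem is

$$\min_{x_i,W_i}\ P^r[W_i]+r_i\big(\Xi_i(x_i,x_{-i})-W_i\big)\quad\text{subject to}\quad x_i\in X_i,\ W_i\in\mathcal W, \tag{1}$$

and the price of risk $P^r\in\mathcal W^*$ must clear the market:

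$$\sum_{i=1}^N W_i=0. \tag{2}$$

DEFINITION 1. *An* equilibrium design *is a list $x=(x_i)_{i=1}^N$ that solves (1), (2) together with some trades and some price of risk. The market is* complete *if $\mathcal W+\mathbb R\mathbb 1=\mathcal Z$ and* trivial *if $\mathcal W\subset\mathbb R\mathbb 1$, where $\mathbb 1$ is the riskless unit payoff.*

Suppose the market is complete and each $r_i$ is a coherent risk measure (CRM) with risk set $\mathcal D_i$. The central result of [19] is that every equilibrium then solves a *risky design game*. In this game the design agents are risk neutral,

$$\min_{x_i}\ \mathbb E_\Pi[\Xi_i(x_i,x_{-i})]\quad\text{subject to}\quad x_i\in X_i\qquad(i=1,\dots,N), \tag{3}$$

and their common probability density is chosen by a *system risk agent*,

$$\max_\Pi\ \mathbb E_\Pi\Big[\sum_{i=1}^N\Xi_i(x)\Big]\quad\text{subject to}\quad \Pi\in\mathcal D_0:=\bigcap_{i=1}^N\mathcal D_i. \tag{4}$$

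We call $\Pi$ an *endogenous probability* if $(x,\Pi)$ solves (3), (4) for some $x$.

Our question is whether uniqueness survives the passage from (3) to (3), (4). For price takers it does, because equilibria solve a convex planning problem [10, 18]. That argument is not available for strategic investors. The system risk agent responds to total cost, while each design agent ignores its effect on the costs of the others. Different probabilities may therefore induce different designs, each of which confirms the probability that induced it.

Our main contribution is to show that this never happens in the classical model of oligopoly,

$$\Xi_i(x)=x_i\big(c_i-P(Q)\big),\qquad x_i\ge0,\qquad Q=\sum_{j=1}^N x_j, \tag{5}$$

where the unit costs $c_i$ and the inverse demand function $P$ are random. If revenue is smooth and strictly concave in each scenario, then all solutions of (3), (4) have the same design, whatever the risk sets (Theorem 2). The design depends on the data only through the risk adjusted profit function of the industry (Theorem 3). With finitely many scenarios and demand that saturates, it is reached from any starting point by a simple adjustment of the price of risk (Theorem 4). These facts do not come from a hidden planning problem (Proposition 1). They come from a weak axiom of revealed preference (Theorem 1).

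The rest of the paper shows how little room there is around this result. Section 4 varies the risk measure and the technology, within the classes of games of Definition 2. With entropic risk measures, any interaction between investors produces multiple equilibria somewhere in the class (Theorem 5). With any nonlinear CRM, uniqueness forces an identity between externalities and rents (Theorem 6). Among analytic, anonymous aggregative games with externalities and $N\ge3$, a class containing two inequivalent games guarantees uniqueness if and only if all its members are of the form (5) (Theorem 7).

Section 5 varies the market. For $N\ge2$, only complete markets guarantee a unique Cournot design. Total output is guaranteed to be unique in complete markets and in trivial markets, but in no market between the two (Theorem 8).

**1.1. Motivation and the broader literature.** Equilibrium models with risk trading are used to predict investment, notably in electricity, and such predictions are hard to interpret when equilibria are multiple. For competitive markets the picture is fairly clear. Gérard, Leclère, and Philpott [10] prove uniqueness under complete risk trading and strict concavity, and give an example with three equilibria when there is no risk trading. Multiplicity in incomplete markets is studied in [1], and the stepwise completion of markets in [14].

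Market power is combined with risk trading in [2, 15, 19]. The general theorems of [15, 19] concern reformulation and existence. To our knowledge, no uniqueness result for the risky design game covers strategic investors with arbitrary risk sets, and no converse has been given.

Without risk trading, it is known that risk aversion can destroy uniqueness in games [24], including Cournot games [7]. Sufficient conditions for uniqueness in that setting typically restore monotonicity or contraction, and may tighten as risk aversion grows [23, 24]. Theorem 2 needs no such condition. Strategic behavior in the risk market itself [3] is a different subject: here, as in [19], agents take $P^r$ as given.

Several of our tools have classical sources. The weak axiom, which optimizers know as pseudomonotonicity [12], has long been used to obtain uniqueness and stability of competitive equilibrium [4]. The idea of turning a violation of it into multiple equilibria goes back to Scarf; see [13]. Multiplying supergradient inequalities instead of adding them is the device behind the multiplicative cyclical monotonicity of Pal and Wong [17]. Our treatment of trivial markets is the share function argument for deterministic games [6, 22]. What is new is that Cournot equilibria satisfy the weak axiom, together with the converses.

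**1.2. Notation.** The space $\mathcal Z$ is either $\mathbb R^K$ or $L_p$ over a finite measure space, with $1\le p<\infty$. The set of probability densities in $\mathcal Z^*$ is $\mathcal P$. We write $\mathbb E_\Pi[Z]$ for the dual action and $\Pi(A)$ for the probability of an event $A$.

A convex risk measure is a real valued function on $\mathcal Z$ that is convex, monotone, and translation invariant [9]. A CRM is also positively homogeneous [5]. It has the form $r(Z)=\max_{\Pi\in\mathcal D}\mathbb E_\Pi[Z]$ for a nonempty, convex, weak* compact risk set $\mathcal D\subset\mathcal P$, and $\partial r(Z)$ is the set of maximizers [20]. A CRM is *nonlinear* if $\mathcal D$ has more than one point.

The Euclidean norm is $|\cdot|$. For scalar designs, $Q$, $Q'$, and $Q_y$ are the sums of the entries of $x$, $x'$, and $y$. Industry profit, its expectation, and its risk adjusted value are

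$$U(y):=-\sum_{i=1}^N\Xi_i(y),\qquad u_\Pi(y):=\mathbb E_\Pi[U(y)],\qquad V(y):=\min_{\Pi\in\mathcal D_0}u_\Pi(y).$$

Thus (4) says that $\Pi\in\mathcal D_0$ and $u_\Pi(x)=V(x)$.

**2. The toolbox of marginal probabilities and calibrated games.** Section 2.1 recalls how equilibria are described by probability densities. Section 2.2 gives the construction behind our converse results. Throughout, $X_i$ is convex and $\mathbb E_\Pi[\Xi_i(\cdot,x_{-i})]$ is convex for every $\Pi\in\mathcal P$. Except in Example 1, $X_i=\mathbb R^n_+$.

**2.1. Marginal probabilities.** We use the minimax theorem in the following form [8]. If $L(a,\Pi)$ is convex in $a$ on a convex set, and affine and continuous in $\Pi$ on a compact convex set, then $\inf_a\max_\Pi L=\max_\Pi\inf_aL$.

The next result is [19, Theorem 11]. We include a proof because our strategy sets are unbounded.

LEMMA 1. *Let $x$ be a feasible design and let $W_1,\dots,W_N\in\mathcal W$ satisfy (2). They form an equilibrium with the price $P^r$ if there are densities $\Pi_1,\dots,\Pi_N$ such that, for each $i$,*

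1. *$\Pi_i\in\partial r_i(\Xi_i(x)-W_i)$;*
2. *$\Pi_i$ agrees with $P^r$ on $\mathcal W$;*
3. *$x_i$ minimizes $\mathbb E_{\Pi_i}[\Xi_i(\cdot,x_{-i})]$ over $X_i$.*

*If each $r_i$ is a CRM, then these conditions are also necessary.*

*Proof.* By conditions 1 and 2, a deviation to $(y_i,W)$ raises the objective of (1) by at least $\mathbb E_{\Pi_i}[\Xi_i(y_i,x_{-i})-\Xi_i(x)]$. This is nonnegative by condition 3.

For necessity, apply the minimax theorem to $P^r[W]+\mathbb E_\Pi[\Xi_i(y_i,x_{-i})-W]$ with $\Pi\in\mathcal D_i$. It gives $\Pi_i$ such that $(x_i,W_i;\Pi_i)$ is a saddle point. Optimality in $\Pi$, $W$, and $y_i$ gives conditions 1, 2, and 3, respectively. □

COROLLARY 1 (see [19, section 3.3]).

1. *If the market is complete and each $r_i$ is a CRM, then every equilibrium design solves (3), (4) for some $\Pi$.*
2. *Let $\mathcal W=\mathcal Z$ and let all agents use the same convex risk measure $r$. If $x$ solves (3) for some $\Pi\in\partial r(-U(x)/N)$, then $x$ is an equilibrium design. When $r$ is a CRM, this covers every solution of (3), (4).*

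*Proof.* In part 1 the densities $\Pi_i$ agree on $\mathcal W$ and on $\mathbb 1$, so they coincide. Summing condition 1 of Lemma 1 over $i$ gives (4). In part 2 take $W_i=\Xi_i(x)+U(x)/N$ and $\Pi_i=\Pi$. □

More generally, a solution of (3), (4) is supported by trades whenever the risk market clears for the assets $\Xi_i(x)$. This holds, for example, for polyhedral risk sets in $\mathbb R^K$ with a common point [19, Corollary 1 and Theorem 8].

**2.2. Calibrated games.**

DEFINITION 2. *A* deterministic game *is a list $g=(g_i)_{i=1}^N$ of continuous cost functions on $\mathbb R_+^{nN}$ that are continuously differentiable on the positive orthant, where $g_i$ is strictly convex in $x_i$ and vanishes when $x_i=0$. Two games are* equivalent *if one has the form $(a g_i+c_i^\top x_i)_{i=1}^N$, with $a>0$ and $c_i\in\mathbb R^n$, where $g$ is the other. A* technology class *$\mathcal G$ is a set of deterministic games that is closed under equivalence. A problem (1), (2) is* drawn from *$\mathcal G$ if the scenario game $(\Xi_{i\omega})_{i=1}^N$ takes finitely many values, all in $\mathcal G$.*

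Closure under equivalence means that the stakes and the unit costs are among the quantities that may be uncertain. For a positive design $x$, put $F_g(x):=(\nabla_{x_i}g_i(x))_{i=1}^N$ and $S_g:=\sum_ig_i$. Define the *industry rent* and the *marginal externality* by

$$\rho_g(x):=F_g(x)^\top x-S_g(x),\qquad e_g(x):=\nabla S_g(x)-F_g(x).$$

The rent is positive by strict convexity. Neither quantity is affected by linear costs.

The game with costs $g_i(y)-\nabla_{x_i}g_i(x)^\top y_i$ has $x$ as a Nash equilibrium. We call it $g$ *calibrated at* $x$. Its industry profit is

$$u_g(y\,|\,x):=F_g(x)^\top y-S_g(y),$$

which is linear in $g$ and equals $\rho_g(x)$ at $y=x$. Let $x'=x+\tau d$ with $\tau\downarrow0$. By continuous differentiability,

$$u_g(x\,|\,x')\to\rho_g(x),\qquad u_g(x'\,|\,z)-u_g(x\,|\,z)=-\tau\,e_g(x)^\top d+o(\tau)\quad\text{for } z\in\{x,x'\}. \tag{6}$$

LEMMA 2. *Let $g,h$ be deterministic games, $x,x'$ positive designs, $A$ an event, and $0\le\theta^-<\theta^+\le1$. Put*

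$$G^\pm:=\theta^\pm g+(1-\theta^\pm)h,\qquad \Delta(y):=u_{G^+}(y\,|\,x)-u_{G^-}(y\,|\,x').$$

*Linear costs can be added to $g$ and $h$ so that the technology equal to the first game on $A$ and the second off $A$ has the following properties:*

1. *$x$ solves (3) if $\Pi(A)=\theta^+$, and $x'$ solves (3) if $\Pi(A)=\theta^-$.*
2. *The value of $U(y)$ on $A$ minus its value off $A$ is $\Delta(y)/(\theta^+-\theta^-)$.*

*Proof.* Since $\theta^+\ne\theta^-$, there are cost vectors $c,\tilde c$ with

$$\theta^+c+(1-\theta^+)\tilde c=-F_{G^+}(x),\qquad \theta^-c+(1-\theta^-)\tilde c=-F_{G^-}(x').$$

The two expected games are then $G^+$ calibrated at $x$ and $G^-$ calibrated at $x'$. This gives part 1, and subtracting their industry profits gives part 2. □

**3. Cournot investment in a complete risk market.** Section 3.1 sets out the model. Section 3.2 proves the weak axiom and our main result, Theorem 2. Section 3.3 eliminates the system risk agent, and section 3.4 treats the adjustment of the price of risk.

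**3.1. Modeling assumptions.**

*Cournot assumptions.*

1. Costs are given by (5), with $X_i=[0,\infty)$ and $c_i\in\mathcal Z$.
2. The map $P:[0,\infty)\to\mathcal Z$ is continuously differentiable, and revenue $Q\mapsto QP_\omega(Q)$ is strictly concave in every scenario $\omega$.
3. Each $r_i$ is a CRM.

*Saturation assumption.* The set $\mathcal D_0$ is nonempty, and there is $\bar Q>0$ with $\mathbb E_\Pi[P(\bar Q)-c_i]\le0$ for all $i$ and all $\Pi\in\mathcal D_0$.

Concavity of revenue is what the convexity assumption of [19] requires of a firm whose rivals invest nothing. Saturation is not needed for uniqueness.

Fix $\Pi\in\mathcal P$ and put $P_\Pi(Q):=\mathbb E_\Pi[P(Q)]$ and $R(Q):=QP_\Pi(Q)$. Strict concavity gives $0=R(0)<R(Q)-QR'(Q)=-Q^2P_\Pi'(Q)$ for $Q>0$. Hence $P_\Pi$ and $R'$ are strictly decreasing, and $R'<P_\Pi$ on $(0,\infty)$.

The marginal revenue of a firm with market share $s$ is $sR'(Q)+(1-s)P_\Pi(Q)$. It falls strictly as the firm's output rises, since $Q$ rises and $s$ does not fall. So expected costs are strictly convex in own output, as is well known [16]. Therefore $x$ solves (3) if and only if, with $\lambda:=-P_\Pi'(Q)$,

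$$\mathbb E_\Pi[P(Q)-c_i]\le\lambda x_i,\quad\text{with equality if } x_i>0\qquad(i=1,\dots,N). \tag{7}$$

**3.2. The weak axiom and uniqueness.** For $x\ne0$ define the affine function

$$\ell_x(y):=\frac{x^\top y-Q(Q_y-Q)}{|x|^2}.$$

It satisfies $\ell_x(x)=1$, and it involves neither costs, demand, nor probabilities.

LEMMA 3. *Let the Cournot assumptions hold and let $x$ solve (3) for some $\Pi\in\mathcal P$.*

1. *If $x=0$, then $u_\Pi(y)<0$ for all nonzero $y\ge0$.*
2. *If $x\ne0$, then $u_\Pi(x)=\lambda|x|^2>0$ and $u_\Pi(y)\le u_\Pi(x)\,\ell_x(y)$ for all $y\ge0$. The inequality is strict if $Q_y\ne Q$.*

*Proof.* Part 1 follows from (7) because $P_\Pi$ is strictly decreasing. In part 2, the formula for $u_\Pi(x)$ is (7) multiplied by $x_i$ and summed. Concavity gives

$$R(Q_y)\le R(Q)+R'(Q)(Q_y-Q)=P_\Pi(Q)\,Q_y-\lambda Q(Q_y-Q),$$

strictly if $Q_y\ne Q$. Hence, by (7),

$$u_\Pi(y)\le\sum_iy_i\,\mathbb E_\Pi[P(Q)-c_i]-\lambda Q(Q_y-Q)\le\lambda\big(x^\top y-Q(Q_y-Q)\big).\qquad\square$$

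The other ingredient is an identity. For nonzero $x,x'\ge0$, direct expansion gives

$$\ell_x(x')\,\ell_{x'}(x)=\frac{(x^\top x')^2-(QQ'-x^\top x')(Q-Q')^2}{|x|^2\,|x'|^2}. \tag{8}$$

Here $QQ'-x^\top x'=\sum_{i\ne j}x_ix_j'\ge0$. By the Cauchy–Schwarz inequality, the product (8) is at most 1, and it equals 1 only if $x$ and $x'$ are proportional.

THEOREM 1 (weak axiom). *Let the Cournot assumptions hold, and let $x$ and $x'$ solve (3) for $\Pi$ and $\Pi'$ in $\mathcal P$, respectively. If*

$$u_\Pi(x)\le u_{\Pi'}(x)\quad\text{and}\quad u_{\Pi'}(x')\le u_\Pi(x'), \tag{9}$$

*then $x=x'$.*

In words, two different Cournot equilibria cannot each look worse to the industry under the probability that induces it.

*Proof.* If $x=0\ne x'$, then Lemma 3 gives $u_\Pi(x')<0<u_{\Pi'}(x')$, contrary to (9). The case $x'=0\ne x$ is symmetric. If both designs are nonzero, then (9) and Lemma 3 give

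$$0<u_\Pi(x)\le u_{\Pi'}(x')\,\ell_{x'}(x),\qquad 0<u_{\Pi'}(x')\le u_\Pi(x)\,\ell_x(x').$$

Multiplying, we get $\ell_x(x')\ell_{x'}(x)\ge1$, with strict inequality if $Q\ne Q'$. By (8), $Q=Q'$ and the designs are proportional. Thus $x=x'$. □

THEOREM 2. *Let the Cournot assumptions hold.*

1. *All solutions of the risky design game (3), (4) have the same design $x^*$ and give each firm the same risk adjusted profit $-\mathbb E_\Pi[\Xi_i(x^*)]$. The endogenous probabilities form a convex set.*
2. *In a complete market there is at most one equilibrium design.*
3. *Under the saturation assumption, the risky design game has a solution.*

*Proof.* Any two solutions of (3), (4) satisfy (9), so their designs agree. If $x^*\ne0$, then firm $i$'s profit is $\lambda(x_i^*)^2$, and $\lambda=V(x^*)/|x^*|^2$ does not depend on $\Pi$. If $x^*=0$, all profits vanish. Given $x^*$, conditions (7) and $u_\Pi(x^*)=V(x^*)$ are linear in $\Pi\in\mathcal D_0$. This proves part 1, and part 2 follows from Corollary 1.

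For part 3 we argue as in [19]. Under saturation, marginal profit is negative at $x_i\ge\bar Q$ for every $\Pi\in\mathcal D_0$, so each $X_i$ may be replaced by $[0,\bar Q]$. Give $\mathcal D_0$ the weak* topology. All strategy sets are now compact and convex. All costs are convex in own strategy, and they are jointly continuous because $\mathcal D_0$ is norm bounded. Such a game has a Nash equilibrium [11]. □

*Remark* 1 (several technologies). Suppose firm $i$ chooses $x_i\in\mathbb R^n_+$, pays a random linear cost, and sells the sum $q_i$ of the entries of $x_i$. Then (7) holds for each technology, with $\lambda q_i$ on the right. Lemma 3 and Theorem 1 follow with output vectors in place of designs. So each firm's output is unique, although its technology mix need not be.

*Remark* 2 (consumers who hedge). Let $P(Q)=a-\Lambda Q$, with $a$ and $\Lambda>0$ random. Let consumers join the risk market as a passive agent with a CRM and the surplus $\frac12\Lambda Q^2$. The system risk agent now minimizes $w_\Pi(x):=u_\Pi(x)+\frac12\lambda Q^2$, where $\lambda=\mathbb E_\Pi[\Lambda]$. Put $\langle x,y\rangle:=x^\top y+\frac12QQ_y$. If $x$ solves (3), then (7) gives

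$$w_\Pi(y)\le\lambda\big(\langle x,y\rangle-\tfrac12Q_y(Q_y-Q)\big),$$

with equality at $y=x$. This excludes one zero and one nonzero solution. For two nonzero solutions, multiplying as before gives

$$\langle x,x\rangle\langle x',x'\rangle\le\langle x,x'\rangle^2-\tfrac12(Q-Q')^2\big(\langle x,x'\rangle+\tfrac12QQ'\big).$$

Hence $x=x'$, and the design is again unique.

The absence of capacity limits is essential.

*Example* 1. Let $N=K=2$, $\mathcal D_1=\mathcal D_2=\mathcal P$, and $X_1=[0,3]$. Let the margins $(P-c_1,P-c_2)$ be $(19-Q,\,5-Q)$ in scenario 1 and $(25-3Q,\,21-3Q)$ in scenario 2. The Nash equilibria of the two scenarios are $(3,1)$ and $(3,2)$. Their industry profit vectors are $(46,48)$ and $(42,42)$, so each is a solution of (3), (4) with its own scenario as the worst case.

**3.3. Eliminating the system risk agent.** The concave function $V$ is what a cartel would maximize. The next result shows that it also determines the noncooperative outcome.

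THEOREM 3. *Let the Cournot assumptions hold and let $\mathcal D_0\neq\emptyset$. A nonzero $x\ge0$ is the design of a solution of (3), (4) if and only if*

$$V(x)>0\quad\text{and}\quad V(y)\le V(x)\,\ell_x(y)\ \text{ for all } y\ge0. \tag{10}$$

*The zero design belongs to a solution if and only if $V(y)\le0$ for all $y\ge0$.*

*Proof.* Necessity follows from Lemma 3, since $V\le u_\Pi$ with equality at $x$.

Suppose (10) holds, and put $\kappa:=V(x)/|x|^2$. The minimax theorem gives $\Pi\in\mathcal D_0$ with $u_\Pi\le V(x)\ell_x$ on the orthant. At $y=x$ this forces $u_\Pi(x)=V(x)$, which is (4). It also shows that $x$ maximizes $u_\Pi-V(x)\ell_x$, so

$$\mathbb E_\Pi[P(Q)-c_i]+QP'_\Pi(Q)\le\kappa(x_i-Q),\quad\text{with equality if }x_i>0.$$

Multiplying by $x_i$ and summing gives $V(x)+Q^2P'_\Pi(Q)=\kappa|x|^2-\kappa Q^2$. Hence $P_\Pi'(Q)=-\kappa$, and the displayed conditions become (7).

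If $V\le0$, the minimax theorem gives $\Pi\in\mathcal D_0$ with $u_\Pi\le0$. Then (7) holds at $x=0$, and (4) holds because $U(0)=0$. □

COROLLARY 2. *In the setting of Theorem 3, let $x\ne0$ be the design of a solution.*

1. *Among designs $y\ge0$ with $Q_y=Q$, the ratio $V(y)/|y|$ is maximized at $x$ and nowhere else.*
2. *Let a second such problem have profit function $V'$ and design $x'\ne0$. Suppose $V'(x)\ge(1-\epsilon)V(x)$ and $V(x')\ge(1-\epsilon)V'(x')$, where $0\le\epsilon<1$. Then the angle $\alpha$ between $x$ and $x'$ satisfies*

$$\sin^2\alpha+\frac{(QQ'-x^\top x')(Q-Q')^2}{|x|^2|x'|^2}\le2\epsilon.$$

*Proof.* If $Q_y=Q$, then $\ell_x(y)=x^\top y/|x|^2\le|y|/|x|$, with equality only at $y=x$. This gives part 1. In part 2, applying (10) to both problems gives $\ell_x(x')\ell_{x'}(x)\ge(1-\epsilon)^2$, and we use (8). □

By part 1, equilibrium market shares maximize risk adjusted industry profit divided by the square root of the Herfindahl index. Part 2 bounds the effect of errors in the risk sets or in the scenario data, with no dependence on the number of scenarios.

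**3.4. Adjusting the price of risk.** Let $\mathcal Z=\mathbb R^K$. Under saturation, Theorem 2 applied to a singleton risk set shows that (3) has exactly one solution $x(\Pi)$ for each $\Pi\in\mathcal D_0$. The map $x(\cdot)$ is bounded and has a closed graph by (7), so it is continuous. Consider the process that shifts weight toward the scenarios in which the industry does badly:

$$\Pi^{k+1}=\operatorname{proj}_{\mathcal D_0}\big(\Pi^k-\gamma_k\,U(x(\Pi^k))\big). \tag{11}$$

THEOREM 4. *Let $\mathcal Z=\mathbb R^K$ and let the Cournot and saturation assumptions hold. Suppose $\gamma_k>0$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$. From any $\Pi^0\in\mathcal D_0$, the sequence (11) converges to an endogenous probability, and $x(\Pi^k)\to x^*$.*

*Proof.* Fix an endogenous probability $\Pi^*$, and put $\psi(\Pi):=u_\Pi(x(\Pi))-u_{\Pi^*}(x(\Pi))$ for $\Pi\in\mathcal D_0$. We always have $u_{\Pi^*}(x^*)\le u_\Pi(x^*)$. So if $\psi(\Pi)\le0$, then Theorem 1 gives $x(\Pi)=x^*$, and hence $\psi(\Pi)=u_\Pi(x^*)-V(x^*)\ge0$. Thus $\psi\ge0$, and every zero of $\psi$ is an endogenous probability.

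With $M$ a bound on $|U(x(\cdot))|$,

$$|\Pi^{k+1}-\Pi^*|^2\le|\Pi^k-\Pi^*|^2-2\gamma_k\psi(\Pi^k)+\gamma_k^2M^2.$$

It follows that $|\Pi^k-\Pi^*|$ converges and that $\sum_k\gamma_k\psi(\Pi^k)<\infty$. Some cluster point $\bar\Pi$ therefore has $\psi(\bar\Pi)=0$ and is an endogenous probability. Taking $\Pi^*=\bar\Pi$ shows that the whole sequence converges to $\bar\Pi$. □

For agents who do not interact, the endogenous probabilities minimize the function $\Pi\mapsto\max_yu_\Pi(y)$ over $\mathcal D_0$. One might suspect that Theorems 2 and 4 reflect a similar principle. They do not.

PROPOSITION 1. *For each $N\ge2$ there is a technology (5), with linear demand and finitely many scenarios, that has the following property. No function $\Phi:\mathcal P\to\mathbb R$ is such that, for every risk set $\mathcal D_0$, the endogenous probabilities are exactly the minimizers of $\Phi$ over $\mathcal D_0$.*

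The proof is in the appendix.

**4. Which technologies guarantee uniqueness?** In this section $\mathcal W=\mathcal Z$, and $\mathcal G$ is a technology class in the sense of Definition 2. We treat general convex risk measures in section 4.1 and CRMs in section 4.2.

**4.1. Convex risk measures.** The entropic risk measure on two scenarios is

$$r(Z)=\gamma^{-1}\log\big(\nu e^{\gamma Z_1}+(1-\nu)e^{\gamma Z_2}\big),\qquad\gamma>0,\quad0<\nu<1. \tag{12}$$

THEOREM 5. *Fix $\gamma$ and $\nu$. The following are equivalent:*

1. *When all agents use (12), every problem drawn from $\mathcal G$ has at most one equilibrium design.*
2. *For every $\mathcal Z$ and all convex risk measures, every problem drawn from $\mathcal G$ has at most one equilibrium design.*
3. *For every $g\in\mathcal G$ and every $i$, the cost $g_i$ depends on $x_i$ alone.*

In particular, Theorem 2 fails without coherence, even for a duopoly with linear demand.

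*Proof.* Statement 2 clearly implies statement 1.

Assume statement 3. Adding the agents' optimality conditions shows that an equilibrium minimizes $\sum_ir_i(\Xi_i(x_i)-W_i)$ over designs and balanced trades. Suppose two equilibria differ in $x_i$. At their midpoint, $\Xi_i$ lies below the average of its two values by a positive constant, because there are finitely many scenario games. Convexity, monotonicity, and translation invariance then make the sum strictly smaller, which is impossible. This gives statement 2.

Assume statement 1, and suppose $d:=e_g(x)\ne0$ for some $g\in\mathcal G$ and some positive $x$. Put $x'=x+\tau d$ and $\delta(y):=2u_g(y\,|\,x)-3u_g(y\,|\,x')$. By (6), $\delta(x)\to-\rho_g(x)<0$ and $\delta(x')-\delta(x)=\tau|d|^2+o(\tau)$. Fix $\tau>0$ so small that $x'$ is positive and $\delta(x)<\delta(x')<0$.

For $m>0$ and $0<\eta<(1-\nu)/2$, apply Lemma 2 to the games $mg$ and $m(1+1/\eta)g$, with $A=\{1\}$, $\theta^+=1-\eta$, and $\theta^-=1-2\eta$. Then $G^+=2mg$, $G^-=3mg$, and $\Delta=m\delta$.

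The gradient of (12) at $-U/N$ gives scenario 1 the probability $\theta$ determined by

$$L(\theta):=\log\frac{\theta(1-\nu)}{(1-\theta)\nu}=-\frac\gamma N\,(U_1-U_2).$$

By Corollary 1, both $x$ and $x'$ are equilibrium designs if

$$L(1-\eta)=-\frac{\gamma m}{N\eta}\,\delta(x),\qquad L(1-2\eta)=-\frac{\gamma m}{N\eta}\,\delta(x').$$

The ratio $L(1-2\eta)/L(1-\eta)$ is continuous in $\eta$. It tends to 1 as $\eta\downarrow0$ and to 0 as $\eta\uparrow(1-\nu)/2$. Choose $\eta$ to make it equal to $\delta(x')/\delta(x)\in(0,1)$, and then choose $m>0$ to satisfy the first equation. This contradicts statement 1.

Hence $e_g\equiv0$, which says that $S_g-g_i$ does not depend on $x_i$. Fix $x$. For $T\subset\{1,\dots,N\}$, let $x_T$ be $x$ with the designs outside $T$ set to zero, and put $f(T):=S_g(x_T)$. For $i\in T$ we have $g_i(x_T)=f(T)-f(T\setminus\{i\})$. Summing over $i\in T$ gives

$$(|T|-1)f(T)=\sum_{i\in T}f(T\setminus\{i\}).$$

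By induction, $f(T)=\sum_{i\in T}f(\{i\})$. Thus $g_i(x)=f(\{i\})$, which is statement 3. □

**4.2. Coherent risk measures.** Coherence leaves room for externalities, but only for those that move in step with rents.

THEOREM 6. *Let all agents use the same nonlinear CRM on some $\mathcal Z$. Suppose every problem drawn from $\mathcal G$ has at most one equilibrium design. Then there is a vector field $\beta$ on the positive orthant such that*

$$e_g(x)=\rho_g(x)\,\beta(x)\quad\text{for all } g\in\mathcal G\text{ and all positive }x. \tag{13}$$

The CRM is fixed in advance and may be arbitrarily close to an expectation. For the game (5), $\rho_g=-P'(Q)|x|^2$ and the $i$th entry of $e_g$ is $-P'(Q)(Q-x_i)$. So (13) holds with

$$\beta_i(x)=\frac{Q-x_i}{|x|^2}, \tag{14}$$

and $\ell_x(y)=1-\beta(x)^\top(y-x)$. This explains why the bound in Lemma 3 is the same for all data.

*Proof of Theorem 6.* The risk set has two different points, so $\Pi(A)$ is not constant on it for some event $A$. Let $\theta^-<\theta^+$ be the extreme values of $\Pi(A)$, attained at $\Pi^-$ and $\Pi^+$.

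Suppose (13) fails for $g,h\in\mathcal G$ at $x$. After rescaling $h$, we may assume $\rho_g(x)=\rho_h(x)=:\rho$ and $d:=e_h(x)-e_g(x)\ne0$. Apply Lemma 2 to the games $ag$ and $h$, with $a>0$ and $x'=x+\tau d$. Then

$$\Delta(x)=a\big[\theta^+\rho-\theta^-u_g(x\,|\,x')\big]+(1-\theta^+)\rho-(1-\theta^-)u_h(x\,|\,x').$$

By (6), as $\tau\downarrow0$ the coefficient of $a$ tends to $(\theta^+-\theta^-)\rho>0$, and the remaining terms tend to $-(\theta^+-\theta^-)\rho$. So for small $\tau$ we can choose $a=a(\tau)\to1$ with $\Delta(x)=0$. By (6) again,

$$\Delta(x')=\tau(\theta^+-\theta^-)\big(e_h(x)-a\,e_g(x)\big)^\top d+o(\tau)=\tau(\theta^+-\theta^-)|d|^2+o(\tau),$$

which is positive for small $\tau$.

Now $U(x)$ is riskless, so $\Pi^+$ solves (4) at $x$. Also $U(x')$ is larger on $A$ than off $A$, so $\Pi^-$ solves (4) at $x'$. By Lemma 2 and Corollary 1, both $x$ and $x'$ are equilibrium designs, a contradiction. □

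We do not claim that (13) is sufficient in general. For aggregative games it leads to an exact answer. Let $n=1$. Call a deterministic game *anonymous aggregative* if

$$g_i(x)=\phi(x_i,Q)+c_ix_i,$$

where $\phi$ is twice continuously differentiable near the wedge $\{(z,Q):0\le z\le Q\}$ and its partial derivative $\phi_Q$ is nonzero for $0<z<Q$. The last condition says that externalities are present. Call the game *analytic* if $\phi$ is real analytic inside the wedge, and *Cournot* if $\phi(z,Q)=-zP(Q)$ for some function $P$.

THEOREM 7. *Let $N\ge3$, and let $\mathcal G$ be a technology class of anonymous aggregative games. Suppose $\mathcal G$ contains either two inequivalent analytic games or one Cournot game. Then the following are equivalent:*

1. *For some nonlinear CRM on some $\mathcal Z$, used by all agents, every problem drawn from $\mathcal G$ has at most one equilibrium design.*
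2. *For every $\mathcal Z$ and all CRMs, every problem drawn from $\mathcal G$ has at most one equilibrium design.*
3. *Every game in $\mathcal G$ is Cournot.*

Thus the Cournot class, with its constant unit costs, cannot be enlarged by a single anonymous aggregative game without losing uniqueness. Among analytic classes, the only other candidates are those generated by one game. The proof reduces (13) to Cauchy's functional equation and is given in the appendix.

**5. Incomplete risk markets.** We return to the Cournot assumptions and let $\mathcal W$ be any closed subspace. One might expect that adding securities moves the model steadily toward uniqueness. For total output this is false.

THEOREM 8. *Let $N\ge2$, fix $\mathcal Z$ and $\mathcal W$, and consider all problems (1), (2) that satisfy the Cournot assumptions.*

1. *Every such problem has at most one equilibrium design if and only if the market is complete.*
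2. *Every such problem has at most one equilibrium total output if and only if the market is complete or trivial.*

*The counterexamples can be taken to have linear demand and one polyhedral risk set shared by all firms.*

The counterexample for part 1 is an endogenous form of the kinked demand curve [21]. In the counterexample for part 2, the traded security ties together the probabilities used by two firms, which then move their views of the slope of demand in opposite directions.

*Proof.* Complete markets are covered by Theorem 2.

*Trivial markets.* Put $m_i(q):=\min_{\Pi\in\mathcal D_i}\mathbb E_\Pi[P(q)-c_i]$. Since the minimum is attained, $m_i$ is strictly decreasing and $qm_i(q)$ is strictly concave.

Consider an equilibrium $x$, with densities $\Pi_i$ as in Lemma 1. Firm $i$ satisfies (7) with $\Pi=\Pi_i$ and its own slope $\lambda_i$. If $x_i=0$, then $m_i(Q)\le0$. If $x_i>0$, then $\Pi_i$ attains $m_i(Q)$ because trades are riskless, and so $m_i(Q)=\lambda_ix_i>0$. In that case the derivative of $q\,\mathbb E_{\Pi_i}[P(q)-c_i]$ at $Q$, namely

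$$\lambda_i(x_i-Q)=-m_i(Q)\,(Q/x_i-1),$$

is a supergradient of $qm_i(q)$ at $Q$.

Suppose $x'$ is a second equilibrium with $Q'>Q$, and let $x_i'>0$. Then $m_i(Q)>m_i(Q')>0$, so $x_i>0$ as well. Supergradients decrease strictly, so

$$m_i(Q')\,(Q'/x_i'-1)>m_i(Q)\,(Q/x_i-1)\ge0.$$

Hence $x_i'/Q'<x_i/Q$. Summing over the firms with $x_i'>0$ gives $1<1$. So total output is unique.

*Densities for the counterexamples.* Let the market be incomplete. By the Hahn–Banach theorem, some nonzero $\zeta\in\mathcal Z^*$ vanishes on the closed subspace $\mathcal W+\mathbb R\mathbb 1$. If the market is trivial, put $\xi=0$. Otherwise choose a nonconstant $Y\in\mathcal W$ and $\xi\in\mathcal Z^*$ with $\xi[\mathbb 1]=0$ and $\xi[Y]>0$. With absolute values taken scenario by scenario, define

$$\Pi^0:=\sigma(1+|\xi|+|\zeta|),\qquad\Pi^\pm:=\Pi^0+\sigma(\xi\pm\zeta),$$

where $\sigma>0$ makes $\Pi^0$ a probability density. Then $\Pi^\pm\in\mathcal P$, and $\Pi^+$ and $\Pi^-$ agree on $\mathcal W$. Write $\mathbb E_0$ and $\mathbb E_\pm$ for the three expectations.

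If the market is nontrivial, rescale $Y$ so that $\mathbb E_\pm[Y]-\mathbb E_0[Y]=1$. The three densities are then linearly independent, so any three expectations are attained by some bounded random variable. If the market is trivial, the same holds for the pair $\Pi^\pm$, and $\Pi^0$ is their midpoint.

In either case there is a bounded $B$ with $\mathbb E_0[B]=0$ and $\mathbb E_\pm[B]=\pm1$. Fix $b\in(0,1)$ so small that $\Lambda:=1+bB\ge\frac12$.

*Multiple designs.* Let the risk set be the segment from $\Pi^-$ to $\Pi^+$. Take $P(Q)=1+\Lambda(2-Q)$, with $c_1=c_2=0$ and $c_i=1$ for $i>2$.

For $|t|\le b/(1+b)$, consider $x=(1+t,1-t,0,\dots,0)$ with no trades. Every $\Xi_i(x)$ is riskless, so every point of the risk set is a subgradient, and all these points agree on $\mathcal W$. For $i=1,2$ we can choose $\Pi_i$ on the segment with $\mathbb E_{\Pi_i}[\Lambda]=1/x_i$. Then (7) holds for each firm, and Lemma 1 shows that all these designs are equilibria. This proves part 1.

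*Multiple outputs.* Let the market be neither complete nor trivial, and let the risk set be the triangle with vertices $\Pi^0,\Pi^+,\Pi^-$. Take $P(Q)=-\Lambda Q$, with $c_i=-a_i$ for $i=1,2$ and $c_i=0$ for $i>2$. (Adding a constant to the price and to all unit costs changes nothing.) Firms $i>2$ do not invest or trade, and use the density of firm 1. For the first two firms, consider

$$x=(1,1),\qquad x'=\Big(1+\frac{b^2}5-\frac b2,\ \ 1+\frac{b^2}5+\frac b2\Big),$$

so that $Q=2<Q'$. Choose bounded $a_1,a_2$ with

$$\mathbb E_0[a_1]=\mathbb E_0[a_2]=3,\qquad\mathbb E_+[a_1]=(1+b)(Q'+x_1'),\qquad\mathbb E_-[a_2]=(1-b)(Q'+x_2').$$

Then (7) holds at $x$ when both firms use $\Pi^0$, and at $x'$ when firm 1 uses $\Pi^+$ and firm 2 uses $\Pi^-$. Take the remaining expectations $\mathbb E_-[a_1]$ and $\mathbb E_+[a_2]$ so large that, at both designs,

$$\mathbb E_-[\Xi_1]\le\mathbb E_+[\Xi_1],\qquad\mathbb E_+[\Xi_2]\le\mathbb E_-[\Xi_2]. \tag{15}$$

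Trades do not affect these comparisons, because $\Pi^+$ and $\Pi^-$ agree on $\mathcal W$.

At either design $y$, let $W_1=-W_2=wY$ with $w=\mathbb E_+[\Xi_1(y)]-\mathbb E_0[\Xi_1(y)]$. Firm 1's hedged cost then has equal expectations under $\Pi^0$ and $\Pi^+$, and by (15) both densities are subgradients. For firm 2, the expected hedged cost under $\Pi^0$ minus that under $\Pi^-$ is

$$\Gamma(y)=(1+b)y_1(Q'+x_1'-Q_y)+(1-b)y_2(Q'+x_2'-Q_y)-Q_y(3-Q_y).$$

Substitution gives

$$\Gamma(x)=\frac{b^2}5>0,\qquad\Gamma(x')=-\frac{3b^2}{10}-\frac{4b^4}{25}<0.$$

With (15), this shows that $\Pi^0$ is a subgradient for firm 2 at $x$, and $\Pi^-$ is one at $x'$. By Lemma 1 both designs are equilibria, and their total outputs differ. □

**Appendix A.**

**Proof of Proposition 1.** Let $g_i(x)=x_iQ$, the Cournot game with linear demand of unit slope. It has $\rho_g(x)=|x|^2$ and, with $\beta$ as in (14),

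$$u_g(y\,|\,x)/|x|^2=1-\beta(x)^\top(y-x)+O(|y-x|^2).$$

The differential form $\beta^\top dx=Q\,dQ/|x|^2-d\log|x|$ is not closed when $N\ge2$, because $|x|$ is not a function of $Q$. So there is a smooth closed curve in the positive orthant along which its integral is negative.

Take closely spaced points $x^1,\dots,x^K$ on this curve, with consecutive points distinct and indices read cyclically. The numbers $u_g(x^{k+1}\,|\,x^k)/|x^k|^2$ are positive. Their product tends to $\exp(-\oint\beta^\top dx)>1$ as the spacing shrinks, so we may assume it exceeds 1. Consequently there are $b_k>0$ with

$$b_{k+1}\,|x^{k+1}|^2\le b_k\,u_g(x^{k+1}\,|\,x^k)\quad\text{for all }k. \tag{16}$$

Indeed, impose equality for $k<K$. The last inequality then follows from the bound on the product.

Let scenario $k$ be the game $b_kg$ calibrated at $x^k$, and let $\Pi^k$ be the density concentrated on it. Take $\mathcal D_0$ to be the segment from $\Pi^k$ to $\Pi^{k+1}$. By (16), the pair $(x^{k+1},\Pi^{k+1})$ solves (3), (4). The only solution of (3) under $\Pi^k$ is $x^k\ne x^{k+1}$, so $\Pi^k$ is not an endogenous probability, by Theorem 2. A function $\Phi$ as in the statement would satisfy $\Phi(\Pi^{k+1})<\Phi(\Pi^k)$ all the way around the cycle, which is impossible. □

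**Proof of Theorem 7.** Statement 2 implies statement 1.

Assume statement 3. Each inverse demand $P(Q)=-\phi_z(0,Q)$ is continuously differentiable. Strict convexity of $g_i$ at $x_{-i}=0$ makes revenue strictly concave. So every problem drawn from $\mathcal G$ with CRMs satisfies the Cournot assumptions, and Theorem 2 gives statement 2.

Assume statement 1, and take $g,h\in\mathcal G$, given by the functions $\phi$ and $\psi$. Note that $\phi(0,Q)=\psi(0,Q)=0$. By Theorem 6, $e_g=\kappa\,e_h$, where $\kappa:=\rho_g/\rho_h>0$. The $i$th entry of $e_g(x)$ is $\sum_{j\ne i}\phi_Q(x_j,Q)$, and the matrix with zero diagonal and ones elsewhere is invertible. Hence

$$\phi_Q(x_j,Q)=\kappa(x)\,\psi_Q(x_j,Q)\quad\text{for all }j\text{ and all positive }x.$$

Since $N\ge3$, the ratio $\phi_Q/\psi_Q$ takes the same value at $(z,Q)$ and $(z',Q)$ whenever $z,z'>0$ and $z+z'<Q$. Comparing any two points of $(0,Q)$ with a sufficiently small third one shows that the ratio depends on $Q$ alone. Call it $k(Q)$. It is continuously differentiable on $(0,\infty)$, and $\kappa(x)=k(Q)$.

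Fix $Q>0$, and put $\chi(z):=\phi(z,Q)-k(Q)\psi(z,Q)$ and $D(z):=z\chi'(z)-\chi(z)$. We have

$$\rho_g(x)=\sum_j\big[x_j\phi_z(x_j,Q)+x_j\phi_Q(x_j,Q)-\phi(x_j,Q)\big],$$

and likewise for $h$. So the identity $\rho_g=k(Q)\rho_h$ reads $\sum_jD(x_j)=0$. By continuity, it holds for all $x\ge0$ with sum $Q$.

Now $D(0)=0$. Designs with one, two, and three nonzero entries give $D(Q)=0$ and $D(z)+D(z')=D(z+z')$ for $z+z'\le Q$. A continuous additive function is linear, so $D\equiv0$, and therefore $\chi$ is linear. That is,

$$\phi(z,Q)=k(Q)\,\psi(z,Q)+z\,m(Q) \tag{17}$$

for a continuously differentiable function $m$ on $(0,\infty)$. Differentiating in $Q$ and using $\phi_Q=k\psi_Q$ gives

$$k'(Q)\,\psi(z,Q)+z\,m'(Q)=0\quad\text{for }0<z<Q. \tag{18}$$

If $\mathcal G$ contains a Cournot game $h$, then (17) shows that every $g\in\mathcal G$ is Cournot.

Otherwise, take $g$ and $h$ analytic and inequivalent. If $k'\equiv0$, then $m'\equiv0$ by (18), and (17) makes the games equivalent. So $k'\ne0$ on some interval, and there (18) gives $\psi_{zz}=0$. By analyticity, $\psi_{zz}=0$ throughout the wedge. Since $\psi(0,Q)=0$, the game $h$ is Cournot, and we are back in the previous case. □
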